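# VARIANCE FUNCTIONS UP TO A CONSTANT FACTOR AND THE CHOICE OF ORIGIN FOR A SCALAR STATISTIC

Claude

*Autonomous unpublished manuscript*

**Keywords:** Exponential family, variance function, model approximation, total positivity, best uniform approximation.

## Abstract

Kulhavý's global approximation of a model calls for an exponential family whose variance lies above an envelope $v$ determined by the model. We ask how closely a single family can follow this envelope. For a scalar statistic and any $0<\delta\le 1/2$, there is a family on the real line whose variance function lies between $(1-\delta)v$ and $12v/\delta$ at every mean. The result holds for every positive $v$ on an open interval such that $v(m)+m^2$ is convex, and so characterizes variance functions of real natural exponential families up to bounded factors. The order $1/\delta$ is optimal, and no universal bound exists for $\delta=0$ or for a statistic of dimension two.

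## 1 Introduction

When data are compressed to the sample average of a statistic $h$, the exact posterior is usually out of reach. Kulhavý [1] proposed replacing the model $\{S_\theta\}$ by its projection onto an exponential family with statistic $h$ and a suitable origin. The approximation does not overstate relative entropies if the variance of this family dominates, at every mean, the variances of the exponential families passing through the individual $S_\theta$. The same ordering has since been shown to govern the existence of simple e-variables [2].

A dominating family is easy to find for a bounded scalar statistic, but every excess of variance discards information. In Figs. 3 and 4 of [1], the variance curve of the approximating family is fitted from above to the curves of the model. How small can the gap be made, at all means at once, for an arbitrary model?

One could use the upper envelope $v$ of the curves directly, as a quasi-likelihood variance [3]. In general, however, no probability model corresponds to it. Deciding which functions are variance functions is a long-standing problem. The answer is known for quadratic and cubic polynomials [4, 5] and for some higher degrees [6], and Bar-Lev's criterion covers absolutely monotone functions (see [7]). There are also asymptotic results, for regularly varying variance functions [8] and for quasi-scores [9]. We know of no earlier uniform approximation of a general $v$.

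The nearest analogue is the theorem of Erdős and Kővári [10] and its counterpart for weights in the disc [11], in which logarithmically convex functions are matched, up to constant factors, by power series. Such results control a cumulant function up to an additive constant. Our problem concerns its second derivative as a function of its first.

Every variance function satisfies $V''\ge-2$, which is Pearson's inequality between skewness and kurtosis. This paper shows that, on the real line and up to a universal factor, there is no other obstruction. If $v>0$, the function $v(m)+m^2$ is convex, and $0<\delta\le1/2$, then some variance function satisfies

$$(1-\delta)\,v\le V\le \frac{12}{\delta}\,v .$$

The proof follows the pattern of Chebyshev's alternation theorem. A best origin must touch the lower bound often, compared with its number of atoms (Section 3). An origin that also strays far from $v$ cannot touch it so often (Section 4).

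One restriction should be stated at once. For a finite sample space, our origin is a distribution on the interval spanned by the values of $h$, and it may charge points that are not such values. The estimator of [1] can still be used, since it depends on the origin only through its cumulant function.

## 2 Variance Functions

### 2.1 Basic Identities

An *origin* is a distribution $O$ on $\mathbb R$, other than a point mass, for which $\psi(\lambda)=\log\int e^{\lambda x}O(dx)$ is finite on some open interval. On the largest such interval, $\psi'$ is an analytic bijection onto an open interval $M_O$, with inverse $\lambda(m)$. For $m\in M_O$ put

$$w_m(x)=\exp\big(\lambda(m)x-\psi(\lambda(m))\big),\qquad W_{O,m}=w_m\,O .$$

We write $\mathrm E_m$ for expectation under $W_{O,m}$, and $V(m)=V_O(m)$ for its variance. The variance function of a finite measure is that of its normalization.

Since $\lambda'=1/V$,

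$$\partial_m w_m(x)=\frac{x-m}{V}\,w_m(x),\qquad \partial_m^2 w_m(x)=\frac{p_m(x)}{V^2}\,w_m(x), \tag{1}$$

where $p_m(x)=(x-m)^2-V'(m)(x-m)-V(m)$. Differentiating $\mathrm E_m1=1$ and $\mathrm E_mX=m$ twice shows that $p_m$ is orthogonal to $1$ and $x$ under $W_{O,m}$. Hence

$$(V+m^2)''=\mathrm E_m[p_m(X)^2]/V^2\ge0. \tag{2}$$

The relative entropy between two members of the family is

$$D_O(\bar h,\hat h)=D(W_{O,\bar h}\|W_{O,\hat h})=\int_{\hat h}^{\bar h}\frac{\bar h-m}{V_O(m)}\,dm. \tag{3}$$

If $V_O\le K(m-a)(b-m)$ on $(a,b)$ for some $K$, then $|\lambda(m)|\to\infty$ at both ends, so $O$ is carried by $[a,b]$.

### 2.2 Supporting Parabolas

By a *parabola* we mean a function $g(m)=(m-\alpha)(\beta-m)$ with $\alpha<\beta$. On $(\alpha,\beta)$ it is the variance function of a two-point distribution. For every origin,

$$\mathrm E_m\,g(X)=g(m)-V(m), \tag{4}$$

and by (2) the function $V-Kg$ is convex whenever $K\ge1$.

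Call a function $v$ on an open interval $I$ *semiconvex* if $v(m)+m^2$ is convex. A finite supremum of variance functions on $I$ is semiconvex by (2). If $v$ is positive and semiconvex, a supporting line of $v+m^2$ at $s$ yields a *supporting parabola* $g$, with $g\le v$ on $I$, $g(s)=v(s)$ and $\alpha<s<\beta$.

### 2.3 Limits

The following is a version of Mora's convergence theorem [12].

**Lemma 1:** Suppose that on each compact subinterval of an open interval $I$ the functions $V_{O_j}$ are defined for large $j$, and are bounded above and away from zero uniformly in $j$. Then a subsequence converges locally uniformly on $I$ to $V_O$, for some origin $O$ with $M_O\supset I$.

*Proof:* By (2), a subsequence converges locally uniformly. Fix $m_0\in I$ and replace $O_j$ by $W_{O_j,m_0}$. Then

$$\lambda_j(m)=\int_{m_0}^m \frac{du}{V_{O_j}(u)},\qquad \psi_j(\lambda_j(m))=\int_{m_0}^m \frac{u\,du}{V_{O_j}(u)}$$

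converge locally uniformly. The moment generating functions therefore converge on an open interval containing zero. By the continuity theorem, their limit belongs to a distribution $O$. Passing to the limit in the two formulas identifies $V_O$. ∎

## 3 Perturbation of the Origin

Throughout this section, $O$ is carried by a compact interval $[a,b]$.

### 3.1 First Variation

A finite signed measure $\nu$ on $[a,b]$ is *admissible* if $O+\epsilon\nu\ge0$ for small $\epsilon>0$. Uniformly on compact subsets of $M_O$, we have $V_{O+\epsilon\nu}=V+\epsilon\dot V_\nu+o(\epsilon)$, where

$$\dot V_\nu(m)=\int p_m w_m\,d\nu=V^2\,\frac{d^2}{dm^2}\int w_m\,d\nu. \tag{5}$$

Indeed, at fixed $m$ the variation of $W_{O,m}$ equals $w_m\nu$ plus an affine function times $W_{O,m}$. It annihilates $1$ and $x$, so its integral against $(x-m)^2$ equals its integral against $p_m$. The affine term then drops out by orthogonality.

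We use (5) to define $\dot V_\nu$ for all signed $\nu$. By uniqueness of Laplace transforms, $\dot V_\nu\equiv0$ if and only if $\nu$ is an affine function times $O$.

### 3.2 Prescribed Sign Changes

We need three facts about total positivity [13, 14].

- With rows and columns in increasing order, all minors of the kernel $e^{\lambda x}$ are positive.
- In the same ordering, all minors of the kernel $(x-y)_+$ are nonnegative.
- If all minors of a matrix taken from consecutive rows are positive, then all its minors are positive (Fekete's criterion).

The next lemma is a form of the principle that totally positive operators diminish the number of inflections (cf. [15]).

**Lemma 2:** Let $O$ have support $x_0<\dots<x_{d+1}$, with $d\ge1$, and let $\zeta_1<\dots<\zeta_{d-1}$ cut $M_O$ into $d$ intervals. There is a nonzero function $\phi=\sum_{j=1}^d\gamma_j(x-x_j)_+$ such that, for each $j$, we have $(-1)^{j-1}\gamma_j\ge0$, and $(-1)^{j-1}\dot V_{\phi O}\ge0$ on the $j$-th interval.

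*Proof:* Put $u_j(m)=\mathrm E_m(X-x_j)_+$ and fix $1\le j_1<\dots<j_q\le d$. Consider the functions

$$1,\quad x,\quad (x-x_{j_1})_+,\ \dots,\ (x-x_{j_q})_+ .$$

Their determinant at any $q+2$ increasing support points is nonnegative, because $1$ and $x$ can be replaced by two truncated functions with knots to the left of $x_0$. At the points $x_0,x_{j_1},\dots,x_{j_q},x_{d+1}$ it is positive, the matrix being block triangular. The Cauchy–Binet formula gives

$$\det\big[\,1,\ m_l,\ u_{j_1}(m_l),\dots,u_{j_q}(m_l)\,\big]_{l=0}^{q+1}>0$$

whenever $m_0<\dots<m_{q+1}$.

By row operations, this is a positive multiple of the $q\times q$ determinant of the second divided differences of $u_{j_1},\dots,u_{j_q}$ at consecutive triples of the $m_l$. On any finite grid, the matrix of consecutive second divided differences of $u_1,\dots,u_d$ therefore satisfies Fekete's criterion. Shrinking selected triples to points, we find that all minors of $[u_j''(m_l)]$ are nonnegative for increasing $m_l$.

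Now take the determinant whose rows are $(u_j'')_{j=1}^d$ evaluated at $m,\zeta_1,\dots,\zeta_{d-1}$, and expand it along the first row as $\sum\gamma_ju_j''(m)$. The coefficients and the sum have the required signs, and the sum is $\dot V_{\phi O}/V^2$.

The $u_j''$ are analytic and linearly independent, so $\gamma\ne0$ for a dense set of $\zeta$. For any other $\zeta$, normalize $\gamma$ and pass to a limit. ∎

### 3.3 Directions of Improvement

Suppose $O$ has finite support. Going from left to right, write $+$ for each atom in the open interval $(a,b)$ and $-$ for each gap between consecutive atoms. This alternating word is the *signature* of $O$.

Let $T_+$ and $T_-$ be disjoint compact subsets of $M_O$ with nonempty union $T$. Reading the labels of the points of $T$ from left to right and merging repetitions gives a finite alternating word, the *pattern* of $T$.

**Lemma 3:** Suppose that $O$ has infinite support, or that the pattern of $T$ is a contiguous subword of the signature of $O$. Then some admissible $\nu$ has $\dot V_\nu>0$ on $T_+$ and $\dot V_\nu<0$ on $T_-$.

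*Proof:* *Infinite support.* It suffices to show that the functions $\dot V_{\phi O}$, with $\phi$ continuous, are dense in $C(T)$. Let a signed measure $\pi$ on $T$ annihilate them. The entire function

$$x\mapsto\int p_m(x)w_m(x)\,\pi(dm)$$

vanishes on the support of $O$, hence identically. Differentiating at $x=0$ and using (1) gives $\int V^2F''\,d\pi=0$ for each $F(m)=\lambda(m)^je^{-\psi(\lambda(m))}$, $j\ge0$. These functions span a dense subspace of $C^2$ on a compact interval containing $T$. Thus $\pi=0$.

*Finite support.* Let $x_0<\dots<x_{d+1}$ list the atoms, the midpoints of the gaps, and the points $a,b$. The inner points $x_1,\dots,x_d$ correspond to the letters $\sigma_1,\dots,\sigma_d$ of the signature. By hypothesis there is a nonempty open set of $(\zeta_1,\dots,\zeta_{d-1})$ avoiding $T$ for which the $j$-th interval meets $T$ only in $T_{\sigma_j}$. Surplus cut points are placed to the left or right of $T$.

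Fix $m^*\in T$. The functions $\dot V_\nu$ with $\nu$ carried by $\{x_0,\dots,x_{d+1}\}$ form a $d$-dimensional space of analytic functions. They do not all vanish at $m^*$, since $p_{m^*}$ has only two roots. We may therefore choose the $\zeta_j$ so that no nonzero member of this space vanishes at all of $m^*,\zeta_1,\dots,\zeta_{d-1}$.

Form $O_\eta$ by adding to $O$ a mass $\eta$ at each midpoint, and a mass $\eta^2$ at each of $a,b$ that is not already an atom. Apply Lemma 2 to $O_\eta$ and multiply by $\sigma_1$. This gives a piecewise linear $\phi_\eta$ that is convex at the inner atoms of $O$ and concave at the midpoints. Subtract an affine function and rescale so that $\nu_\eta=\phi_\eta O_\eta$ annihilates $1$ and $x$ and has total variation one. Let $\nu$ be a limit point as $\eta\to0$.

By continuity, $\sigma_j\dot V_\nu\ge0$ on the $j$-th interval, so $\dot V_\nu$ vanishes at every $\zeta_j$. The measure $\nu$ is nonzero and annihilates $1$ and $x$, so it is not an affine function times $O$. Hence $\dot V_\nu\not\equiv0$, and consequently $\dot V_\nu(m^*)\ne0$.

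To check admissibility, let $K$ denote constants independent of $\eta$. We have $|\phi_\eta|\le K$ at the atoms of $O$ and $|\phi_\eta|\le K/\eta$ at the midpoints. Concavity at a midpoint gives $\phi_\eta\ge-K$ there. If $a$ is not an atom, convexity at $x_1$ gives $\phi_\eta(a)\ge-K/\eta$, and likewise for $b$. Thus $\nu_\eta\ge-K\eta$ at each added point, and $\nu$ is admissible.

We have obtained the required signs weakly on $T$ and strictly near $m^*$. By compactness, a finite sum of such measures gives them strictly on $T$. ∎

## 4 Contacts and Atoms

Let $v$ be positive and semiconvex on $I$, and fix

$$0<\delta\le\tfrac12,\qquad c=1-\delta,\qquad C\ge12/\delta .$$

In this section $O$ has finite support, and $V\ge cv$ on a compact interval $J\subset I\cap M_O$. We are given *contacts* $s_1<\dots<s_n$ in $J$, at which $V=cv$. Between any two consecutive contacts there is a point at which $V\ge Cv$. Let $g_i$ be a supporting parabola of $v$ at $s_i$, with roots $\alpha_i<\beta_i$.

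### 4.1 Neighbouring Contacts

**Lemma 4:** Let $r<s$ be consecutive contacts. Let their parabolas $f,g$ have root intervals $(\alpha',\beta')$ and $(\alpha,\beta)$, of lengths $\ell'$ and $\ell$. Then $\alpha'\le\alpha$ and $\beta'\le\beta$. The parabolas agree at exactly one point $z$, which lies in $[r,s]$, and

$$V(z)\ge Cg(z),\qquad \beta'-\alpha\le\frac{\ell+\ell'}{C+1}. \tag{6}$$

*Proof:* Take $t\in(r,s)$ with $V(t)\ge Cv(t)$. If $f=g$, the convex function $V-g$ would be negative at $r$ and $s$ and positive at $t$, which is impossible. So $g-f$ is a nonzero affine function, nonpositive at $r$ and nonnegative at $s$. This gives $z$. It also gives $g(\alpha')\le0$ and $f(\beta)\le0$, which imply the ordering of the roots.

The convex function $V-Cf$ is negative at $r$ and nonnegative at $t$, so it is nonnegative on $[t,s]$. Likewise $V\ge Cg$ on $[r,t]$. Since $f(z)=g(z)$, the first inequality in (6) follows.

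The convex function $V(m)-(m-\alpha')(\beta-m)$ is negative at $r$ and $s$, hence at $z$. Comparing with $V(z)\ge Cg(z)=Cf(z)$ yields

$$C(z-\alpha)\le z-\alpha',\qquad C(\beta'-z)\le\beta-z .$$

Add these inequalities and use $\beta-\alpha'=\ell+\ell'-(\beta'-\alpha)$. ∎

### 4.2 One Atom for Each Contact

**Lemma 5:** There are atoms $y_1<\dots<y_n$ of $O$ with $y_i\in(\alpha_i,\beta_i)$. If $V\ge Cv$ at a point of $J$ to the left of $s_1$, there is also an atom below $\alpha_1$. The symmetric statement holds to the right of $s_n$.

*Proof:* Whenever two consecutive intervals $(\alpha_i,\beta_i)$ overlap, trim the overlap from the longer one, breaking ties arbitrarily. By (6), each end of an interval loses at most the fraction

$$\omega=\frac{2}{C+1}$$

of its length. The remaining open intervals are disjoint and in increasing order. We show that each contains an atom.

Suppose one does not. After an affine change of variable, possibly reversing orientation, its parabola is $g(m)=m(1-m)$ and its contact is $s\le1/2$. Put $\tau=1-\omega$, so that

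$$\frac{\tau-s}{1-s}\ge1-2\omega. \tag{7}$$

If the left end was not trimmed, there is no atom in $(0,\tau)$. Then (4) gives $V(s)\ge s(\tau-s)\ge(1-2\omega)g(s)$. This contradicts $V(s)=cg(s)$, because $2\omega<\delta$.

Hence the left end was trimmed by the preceding contact $r$. In the notation of Lemma 4,

$$0<\beta'\le\omega,\qquad \beta'-1\le\alpha'\le0,$$

and there is no atom in $(\beta',\tau)$. Moreover,

$$g(m)-f(m)=\kappa(m-z),\qquad \kappa=1-\alpha'-\beta'\in[1-\omega,2],$$

with $z=-\alpha'\beta'/\kappa\in[0,\omega]$. Put $\Delta=V-f$.

*Step 1: $z$ is small compared with $s$.* The convex function $\Delta$ is negative at $r$, while $\Delta(z)\ge(C-1)g(z)\ge0$ by (6). Therefore $\Delta(z)\le\Delta(s)$, and

$$(C-1)(1-\omega)z\le\Delta(s)=\kappa(s-z)-\delta g(s)\le2(s-z).$$

Since $(C-1)(1-\omega)+2=(C^2+3)/(C+1)\ge C-1$, we get

$$\frac zs\le\frac2{C-1}. \tag{8}$$

*Step 2: a cubic has positive mean.* Let $q(x)=f(x)(\tau-x)$. By (1) and (4),

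$$\mathrm E_mq(X)=V(m)\Delta'(m)-(\tau-m)\Delta(m). \tag{9}$$

The function $V-cf$ is nonnegative on $[r,s]$ and vanishes at $r$, so $V'(r)\ge cf'(r)$. Thus

$$\mathrm E_rq(X)\ge\delta f(r)\,\big[\tau-r-cf'(r)\big]>0,$$

because $\tau-r>\beta'-r>\max(f'(r),0)$.

There is no atom in $(\beta',\tau)$, so $(x-\alpha')q(x)\ge0$ on the support of $O$. Hence $\int q(x)e^{\lambda(x-\alpha')}O(dx)$ is nondecreasing in $\lambda$. It follows that $\mathrm E_sq(X)>0$.

*Step 3: the contradiction.* The function $V-cg$ is nonnegative on $[r,s]$ and vanishes at $s$. Therefore $\Delta'(s)\le\kappa-\delta(1-2s)$. Insert this into (9) at $m=s$ and divide by $g(s)$ to obtain

$$\kappa\left[\frac{\tau-s}{1-s}\cdot\frac{s-z}{s}-c\right]<\delta\,\big[s+\delta(1-2s)-\omega\big]. \tag{10}$$

By (7) and (8), the bracket on the left is at least

$$\delta-\frac4{C+1}-\frac2{C-1}\ \ge\ \delta-\frac6C\ \ge\ \frac\delta2 .$$

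So the left side of (10) is at least $\delta(1-\omega)/2$. Since $s,\delta\le1/2$, the right side is at most $\delta(1/2-\omega)$, which is smaller. This contradiction proves the first assertion.

Finally, suppose there is no atom below $\alpha_1$. Then $(x-\beta_1)g_1(x)\le0$ on the support, so $\int g_1(x)e^{\lambda(x-\beta_1)}O(dx)$ is nonincreasing in $\lambda$. By (4) it is positive at $\lambda(s_1)$. Hence $V<g_1\le v$ at all points of $J$ to the left of $s_1$. The right end is treated in the same way. ∎

## 5 Approximation of the Envelope

### 5.1 Main Result

**Theorem 1:** Let $v$ be a positive function on an open interval $I\subset\mathbb R$ such that $v(m)+m^2$ is convex, and let $0<\delta\le1/2$. There is an origin $O$ with $M_O\supset I$ and

$$(1-\delta)\,v(m)\le V_O(m)\le\frac{12}{\delta}\,v(m),\qquad m\in I. \tag{11}$$

*Proof:* By Lemma 1 it suffices to obtain (11) on each compact interval $J\subset I$. Choose $[a,b]$ to contain the roots of all supporting parabolas at points of $J$.

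Among the origins on $[a,b]$ with $J\subset M_O$ and $V_O\ge cv$ on $J$, minimize

$$C=\max_J V_O/v .$$

The class is nonempty, since it contains the two-point distributions on $\{a,b\}$. To see that the minimum is attained, tilt the members of a minimizing sequence to a common mean in $J$. Their canonical parameters are then bounded on $J$, because $\lambda'\le1/(c\min_Jv)$. Along a weakly convergent subsequence, the cumulant functions and their derivatives converge locally uniformly. The limit therefore belongs to the class and is a minimizer.

Suppose that $C>12/\delta$ for a minimizer $O$, and put

$$T_+=\{m\in J:V=cv\},\qquad T_-=\{m\in J:V=Cv\}.$$

A direction $\nu$ as in Lemma 3 would keep $O+\epsilon\nu$ in the class, after normalization, and reduce $C$ for small $\epsilon$. Hence $O$ has finite support, and the pattern of $T_+\cup T_-$ is not a contiguous subword of its signature. In particular $T_+$ is nonempty, since every signature contains a minus sign.

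Choose one contact for each of the $n$ plus signs in the pattern. Lemma 5 gives $n$ atoms $y_1<\dots<y_n$ in $(a,b)$. It also gives an atom to the left of $y_1$ if the pattern begins with a minus sign, and one to the right of $y_n$ if it ends with a minus sign. The pattern is therefore a contiguous subword of the signature, a contradiction. ∎

### 5.2 Estimation with Compressed Data

Let $\{S_\theta\}$ be any collection of strictly positive distributions on a finite set $\mathcal X$. Let $h:\mathcal X\to\mathbb R$ be nonconstant, with minimum $a$ and maximum $b$. Write $V_\theta$ for the variance function generated by the law of $h(X)$ under $S_\theta$, and $\hat h(\theta)$ for the mean of that law.

The covariance condition of [1, Theorem 2] requires $V_O\ge v$ on $(a,b)$, where $v=\sup_\theta V_\theta$. As in [1], $D(\mathcal R_{\bar h}\|S_\theta)$ denotes the least relative entropy to $S_\theta$ among distributions under which $h$ has mean $\bar h$. It is given by (3) with variance function $V_\theta$ and $\hat h=\hat h(\theta)$.

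**Theorem 2:** For every $0<\delta\le1/2$ there is an origin $O$ on $[a,b]$ such that

$$(1-\delta)\,D_O(\bar h,\hat h(\theta))\le D(\mathcal R_{\bar h}\|S_\theta),$$

$$D_O(\bar h,\hat h(\theta))\ge\frac{\delta}{12}\,D_{O'}(\bar h,\hat h(\theta))$$

for all $\theta$, all $\bar h\in(a,b)$, and every origin $O'$ satisfying the covariance condition.

*Proof:* The envelope $v$ is positive, semiconvex, and at most $(m-a)(b-m)$. Theorem 1 gives an origin, which is carried by $[a,b]$ by the remark after (3). It satisfies $V_O\ge(1-\delta)V_\theta$ and $V_O\le(12/\delta)V_{O'}$. Now apply (3). ∎

Thus the approximate posterior

$$\hat P_{\bar h}(\theta)\propto P(\theta)\exp\big(-(1-\delta)\,k\,D_O(\bar h,\hat h(\theta))\big),$$

which counts $k$ observations as $(1-\delta)k$, never overstates the ideal exponent. Its exponent is also at least a fixed fraction of that given by any origin satisfying the covariance condition, even one chosen after seeing $\bar h$ and $\theta$.

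### 5.3 Variance Functions up to Bounded Factors

**Theorem 3:** Let $v$ be any positive function on an open interval $I\subset\mathbb R$. There is an origin $O$ with $M_O\supset I$ and $V_O/v$ bounded above and away from zero on $I$ if and only if, for some $K\ge1$,

$$v(m)\le K\left[\frac{y-m}{y-x}\,v(x)+\frac{m-x}{y-x}\,v(y)+(m-x)(y-m)\right] \tag{12}$$

for all $x<m<y$ in $I$. In that case $O$ can be chosen with $v/(2K)\le V_O\le24\,v$.

*Proof:* By (2), every variance function satisfies (12) with $K=1$. Condition (12) survives multiplication by bounded factors, with a different $K$. This proves necessity.

Conversely, let $\tilde v+m^2$ be the greatest convex minorant of $v+m^2$. Then $\tilde v(m)$ is the infimum of $v(m)$ and the brackets in (12), so $v/K\le\tilde v\le v$. Apply Theorem 1 to $\tilde v$ with $\delta=1/2$. ∎

For instance, every positive convex function $v$ on an open interval admits a variance function between $v/2$ and $24v$.

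## 6 Examples

Three examples show the limits of Theorem 1.

### 6.1 Two Distributions on Four Points

For $0<\rho<1$, let

$$v(m)=(1-|m|)(\rho+|m|),\qquad -1<m<1 .$$

This is the envelope of two-point distributions on $\{-1,\rho\}$ and $\{-\rho,1\}$. Suppose that

$$0\le\delta<\tfrac12,\qquad (1-\delta)(1+\rho)>1,\qquad (1-\delta)v\le V_O\le Cv .$$

Then $O$ is carried by $[-1,1]$.

Choose $1<\kappa<(1-\delta)(1+\rho)$ and put $Y=X+1$. For $m$ near $-1$ we have $\mathrm E_mY^2\ge V(m)\ge\kappa\,\mathrm E_mY$. Hence the integral of $Y(Y-\kappa)e^{\lambda(Y-\kappa)}$ under $O$ is nonnegative for all large negative $\lambda$. Any mass in $0<Y<\kappa$ would drive this integral to $-\infty$. So $O$ has no mass in $(-1,0]$, and by symmetry none in $[0,1)$.

It follows that $V_O=1-m^2$, and evaluation at zero gives $C\ge1/\rho$. Now let $\rho\downarrow\delta/(1-\delta)$. For $0<\delta<1/2$, *the constant $12/\delta$ in (11) cannot be replaced by anything less than $(1-\delta)/\delta$.* For $\delta=0$, *no universal constant exists.*

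The same conclusions hold for strictly positive models. Mix each two-point distribution with a proportion $\epsilon$ of the uniform distribution on $\{\pm1,\pm\rho\}$. As $\epsilon\to0$, the first variance function tends to $(m+1)(\rho-m)$ on $(-1,\rho)$. By (2), its upper limit on $[\rho,1)$ is at most $(m-\rho)(1-m)\le v(m)$. The second behaves symmetrically. The envelopes therefore converge to $v$, locally uniformly by convexity. By Lemma 1, a fixed constant $C<1/\rho$ must fail for small $\epsilon$.

### 6.2 Three Two-Point Distributions

Without the slack $\delta$, an origin cannot even come within a universal factor of all its competitors. Let $0<\rho<1/3$, and let $v$ be the maximum on $(0,3)$ of the parabolas $g_1,g_2,g_3$ with root intervals

$$(0,1),\qquad(1-\rho,\,2+\rho),\qquad(2,3).$$

Let $O'$ put masses $2\rho,\,1-3\rho,\,\rho$ at $0,1,3$. The parabolas $g_1$ and $g_3$ are nonpositive on its support. The inequality $2e^{-\lambda}+e^{2\lambda}\ge3$ gives $\mathrm E_mg_2(X)\le0$. Thus $V_{O'}\ge v$ by (4), and $V_{O'}(1)=6\rho$. Let $O''$ be the reflection of $O'$ about $3/2$.

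Suppose that $v\le V_O\le K\min(V_{O'},V_{O''})$. The argument of Section 6.1 confines $O$ to $\{0\}\cup[1,2]\cup\{3\}$. We have $g_2\ge\rho$ on $[1,2]$ and $g_2\ge-2$ at $0$ and $3$. Since $\mathrm E_{3/2}\,g_2(X)\le0$, the distribution $W_{O,3/2}$ gives mass at least $\rho/6$ to an endpoint, which by symmetry we take to be $0$.

On the other hand, $W_{O,1}(\{0\})\le V_O(1)\le6K\rho$. By (2), $V_O(m)\le6K\rho+2(m-1)$ for $m\ge1$. Therefore (1) gives

$$\log(36K)\ge\log\frac{W_{O,1}(\{0\})}{W_{O,3/2}(\{0\})}=\int_1^{3/2}\frac{m\,dm}{V_O(m)}\ge\frac12\log\Big(1+\frac1{6K\rho}\Big).$$

Hence $K\to\infty$ as $\rho\to0$.

### 6.3 A Statistic of Dimension Two

Let $\mathcal X=\{-1,0,1\}^2$ and $h(x)=x$, and take

$$S_1(x)\propto\epsilon^{\|x\|_1},\qquad S_2(x)\propto\epsilon^{\|x\|_\infty}.$$

Let $V_1,V_2$ be the corresponding covariance functions. Their sum $\Sigma$ serves as an envelope: it dominates both, and every common upper bound dominates $\Sigma/2$. Suppose that an origin on $\mathbb R^2$ satisfies

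$$K^{-1}\Sigma\le V_O\le K\Sigma\qquad\text{on the disc } |m|\le1/2 .$$

We show that $K\to\infty$ as $\epsilon\to0$.

The first norm is linear on each of the four unit squares, and the second on each of the four triangles cut out by the diagonals. Call these sets cells. For either norm, some distribution on $\mathcal X$ with mean $m$ therefore has $\mathrm E\|X\|=\|m\|$.

Among distributions with mean $m$, the tilt $W_{S_j,m}$ minimizes $\log(1/\epsilon)\,\mathrm E\|X\|$ minus the entropy. So it has $\mathrm E\|X\|\le\|m\|+\eta$, where $\eta=\log9/\log(1/\epsilon)$. Since $|x|^2\le2\|x\|$ on $\mathcal X$, the eigenvalues of $\Sigma(u,0)$ are at most $4(|u|+\eta)$. The Jacobian of $\lambda(m)$ is $V_O^{-1}$, so

$$\big|\lambda(\tfrac12,0)-\lambda(-\tfrac12,0)\big|\ge\int_{-1/2}^{1/2}\frac{du}{4K(|u|+\eta)}=\frac1{2K}\log\Big(1+\frac1{2\eta}\Big).$$

Next, tilt $S_j$ so as to cancel the linear form that represents its norm on a given cell. As $\epsilon\to0$, the result converges to the uniform distribution on the grid points of that cell. Thus $V_j$ converges, locally uniformly inside the cell, to a positive definite limit.

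Every point of the circle $|m|=1/2$ is interior to a square or to a triangle. For small $\epsilon$, the eigenvalues of $\Sigma$ on this circle are therefore at least some fixed $c_0>0$. Integrating along a semicircle bounds the same difference of $\lambda$ by $\pi K/(2c_0)$. Since $\eta\to0$, the claim follows.

## 7 Concluding Remarks

For a scalar statistic, one exponential family can follow the variance envelope of a model within a universal factor. If the family may fall below the envelope by only a fraction $\delta<1/2$, the best universal upper factor lies between $(1-\delta)/\delta$ and $12/\delta$. Both the slack and the restriction to one dimension are needed.

We have not determined the exact constant, and the proof does not provide an efficient algorithm. It also remains open whether Theorem 2 holds with the origin confined to the finite set $h(\mathcal X)$. The present argument uses the freedom to place new mass between existing atoms in Lemma 3.
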